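# Cooperative Asymmetric $X$-Secure $T$-Private Information Retrieval: More Links Is Not Always Worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asymmetric $X$-secure $T$-private information retrieval (A-XSTPIR), a communication matrix lists the links over which databases can pool their storage. We ask what the capacity becomes when the retrieval protocol may also use these links, even for negligible traffic. We consider one retrieval from honest-but-curious databases, and charge neither storage nor upload. For every communication matrix, every $T$ and all positive link rates, we show that a cut-set program gives the capacity as the number of messages grows. For vanishing link rates, we find the exact capacity for every number of messages in two cases: $T=1$ with any matrix that connects at least two databases, and the symmetric matrix with $X\ge2$ and $T<N$. In the second case, the asymptotic capacity with $N$ databases rises from $(1-\frac{X+T}{N})^+$ to $1-\frac{\max(X,T)}{N}$. Adding links can strictly increase the capacity, and a database that belongs to every link can be indispensable.

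## I. Introduction

In private information retrieval (PIR) [1], a user obtains one of $K$ messages from $N$ databases and hides which one it is. The capacity is known without collusion [2] and with $T$ colluding databases [3]. If, in addition, any $X$ databases must learn nothing about the messages, then [4]

$$\lim_{K\to\infty}C_{XSTPIR}=\Big(1-\frac{X+T}{N}\Big)^+.\tag{1}$$

Nomeir, Vithana and Ulukus [5] replace the threshold $X$ by a matrix of communication links. They give a grouping scheme and an upper bound, and they find that dropping highly communicative databases can improve the rate. The storage cost of their model is studied in [6]. In these works a link is only a constraint, so adding one can never increase the capacity.

A link is also a channel. Li, Makkonen, Hollanti and Gnilke [7] exploit this in the symmetric setting, where colluding servers combine their responses before sending them. This reduces the download by moving traffic onto the links.

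In this paper, we ask what the links of a given communication matrix are worth, and in particular whether they help when they carry almost nothing. We determine the asymptotic capacity for every matrix and all positive link rates. At vanishing link rates, we determine the capacity for every $K$ when $T=1$ and some link has two or more members, and when the matrix is symmetric with $X\ge2$ and $T<N$. In the symmetric case, a number of link symbols that does not grow with the message length suffices to exceed the upper bound of [4]. The gain therefore remains if link traffic is charged like download. The price is that a stored copy serves only one retrieval.

Our schemes build on known tools. Secretly permuted, padded storage appears in the random server model of Gertner, Goldwasser and Malkin [8], and randomly shifted secret-shared tables appear in [9]. We also use replicated secret sharing [10], whose role in download-efficient retrieval is studied in [11], linear network coding [12], and the query structures of [2], [3]. The symmetric case is closely related to PIR with eavesdroppers [13], as explained in Remark 3.

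## II. System Model and Problem Formulation

There are $K\ge2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F_q^L$. The scheme chooses $q$ and $L$, and entropies are in $q$-ary units. The columns of the communication matrix $B_X$ define links $\mathcal X_1,\dots,\mathcal X_M\subsetneq[N]$. As in [5], no single database may learn about the messages. Thus every database lies in some link, possibly a singleton.

Two databases are *neighbors* if they share a link. A *component* is a connected component of the neighbor graph, and a database without neighbors is *isolated*.

Database $n$ stores $S_n$, where $S_{1:N}$ is a random encoding of $W_{1:K}$ of any finite size. Retrieval of $W_k$ has three steps.

1. The user sends a query $Q_n^{[k]}$ to each database. We write $\mathcal Q^{[k]}$ for all queries together with the user's randomness. It is independent of $(W_{1:K},S_{1:N})$.
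2. Neighbors exchange symbols on a fixed finite schedule. Each symbol is a function of its sender's storage, query and previously received symbols. Database $m$ sends at most $c_{mn}L$ symbols to database $n$, where $c_{mn}=0$ for non-neighbors.
3. Database $n$ returns an answer $A_n^{[k]}$. This is a function of its *view* $V_n^{[k]}$, which consists of its storage, query and received symbols. The answer length is determined by the query and has mean at most $d_nL$.

For every $k$, every link $\mathcal X_i$, and every set $\mathcal T$ of at most $T$ databases, where $T\ge1$, we require

$$I(W_{1:K};V^{[k]}_{\mathcal X_i})=0,\tag{2}$$

$$(V^{[k]}_{\mathcal T},W_{1:K})\sim(V^{[1]}_{\mathcal T},W_{1:K}),\tag{3}$$

$$H(W_k\mid A^{[k]}_{1:N},\mathcal Q^{[k]})=0.\tag{4}$$

Here $\sim$ denotes equality in distribution. Security and privacy thus cover everything received over the links, and privacy holds even against databases that know the messages. Omitting step 2 gives the model of [5], which we call the *silent model*.

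The rate is $1/D$, where $D=\sum_nd_n$, and its supremum is the capacity $C_K(c)$. The *zero-rate capacity* $C_K^0$ is the limit of $C_K(c)$ as the rates between neighbors decrease to zero through positive values.

For $\mathcal U\subseteq[N]$ with complement $\bar{\mathcal U}$, we write

$$d(\mathcal U)=\sum_{n\in\mathcal U}d_n,\qquad c(\mathcal U)=\sum_{m\notin\mathcal U,\ n\in\mathcal U}c_{mn}.$$

## III. Main Results

Call $\mathcal F\subseteq[N]$ *closed* if it is a union of components and $|\mathcal F|\le T$. The empty set is closed. Call $\mathcal U$ *blind* if $|\mathcal U|\le T$, or if $\mathcal U\subseteq\mathcal X_i\cup\mathcal F$ for a link $\mathcal X_i$ and a closed set $\mathcal F$. Define

$$D^*(c)=\min\Big\{\sum_nd_n:\ d\ge0,\ \ d(\bar{\mathcal U})+c(\mathcal U)\ge1\text{ for all blind }\mathcal U\Big\}.\tag{5}$$

**Theorem 1.** *Let $B_X$ and $T$ be arbitrary, and let $c_{mn}>0$ for all neighbors $m,n$. If $[N]$ is blind, then $C_K(c)\le1/K$. Otherwise,*

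$$\frac1{D^*(c)}\le C_K(c)\le\frac{1+N/K}{D^*(c)}.\tag{6}$$

*If the value of (5) is unchanged when only subsets of links are kept as constraints, then $C_K(c)=1/D^*(c)$ for every $K$. The same statements hold for $C_K^0$ with $D^*(0)$.*

**Remark 1.** If every component has more than $T$ members, links and colluding sets enter (5) separately, and never through their unions. For example, let all $X$-sets be links, with $X\ge2$, a common link rate $c$, and $x=\max(X,T)<N$. By symmetry, the constraints are $(N-u)(D/N+uc)\ge1$ for $0\le u\le x$. The left side is concave in $u$, so only the endpoints matter, and
$$D^*(c)=\max\Big\{1,\ \frac N{N-x}-Nxc\Big\}.$$

For the next result, let $\mathcal I$ be the set of isolated databases, $s=|\mathcal I|$, and $\mathcal J=[N]\setminus\mathcal I$. With $p$ ranging over probability vectors on $\mathcal J$, put

$$\rho=\max_p\min_{\mathcal X_i\subseteq\mathcal J}p(\mathcal J\setminus\mathcal X_i),\qquad\phi_r=\sum_{j=1}^Kr^{-j},\qquad\beta=\frac{\phi_s}{\phi_{s-1}},$$

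where $\beta=0$ if $s=1$. Note that $\rho<1$, and that $1/(s\phi_s)=C_{PIR}(s,K)$ is the capacity found in [2].

**Theorem 2.** *Let $T=1$, and suppose that some link has at least two members. If $s=0$, then $C_K^0=\rho$. If $s\ge1$, then*

$$C_K^0=\max\Big\{\rho,\ \frac{1-\rho\beta}{1-\beta+(1-\rho)s\phi_s}\Big\}.\tag{7}$$

**Remark 2.** The second term of (7) exceeds the first exactly when $\rho s\phi_s<1$. Hence all isolated databases can be dropped without loss if and only if $C_{PIR}(s,K)\le\rho$. In [5] the most communicative databases are dropped, whereas here it is those that cannot communicate.

**Theorem 3.** *Let all $X$-sets be links, with $2\le X<N$ and $T<N$. Then*

$$C_K^0=\frac{N-X}{N}\big(1+\alpha+\dots+\alpha^{K-1}\big)^{-1},\qquad\alpha=\frac{(T-X)^+}{N-X}.\tag{8}$$

**Remark 3.** The silent upper bound [4, Thm. 1] is (8) with $\alpha$ replaced by $\min\{1,T/(N-X)\}$, which gives a strictly smaller rate. The expression (8) is the capacity found by Wang, Sun and Skoglund [13] for unprotected storage and an eavesdropper on $X$ of the user's connections. Thus, with negligible link traffic, exposing the entire storage of $X$ databases costs no more than exposing their answers. The inner code and the converse recursion for Theorem 3 parallel those of [3], [13].

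**Remark 4.** Our schemes reveal which table row is read, so repeated retrievals need independently encoded copies. They also rely on randomness stored outside each colluding set. This reliance is unavoidable: if (3) must hold with all of $S_{1:N}$ appended, the limit of the capacity in Theorem 3 returns to (1).

## IV. Achievable Schemes

Throughout this section, $\theta$ is the desired index.

### A. Scheme for Theorem 1

Assume that $[N]$ is not blind. We first build a network code that delivers a sum of local inputs. We then let each database look up its input at a hidden address.

**Network code.** Choose rational rates $c'$ slightly below $c$ on all neighbor pairs, and a rational $d$ with sum arbitrarily close to $D^*(c)$, so that every constraint of (5) holds strictly for $(c',d)$. Let $b$ be a common denominator. Form a multigraph with $bc'_{mn}$ edges from $m$ to $n$ and $bd_n$ edges from $n$ to the user.

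Subsets of blind sets are blind. By Menger's theorem, every blind $\mathcal U$ therefore admits $b+1$ edge-disjoint paths from $\bar{\mathcal U}$ to the user, each with at most $N$ edges. Use each edge once per round for $\tau+N$ rounds, where $\tau\ge bN$, and set $L=b(\tau+N)$. The paths can route $\tau(b+1)\ge L$ symbols. Symbols addressed to the user are collected into the answers.

Give database $n$ an input $x_n\in\mathbb F_q^L$. Let each transmitted symbol be a linear combination of the sender's input and earlier receptions, and let the user form $L$ linear combinations of the answers. The result is $\sum_nG_nx_n$, where the entries of the $L\times L$ matrices $G_n$ are polynomials in the coding coefficients.

By the routing solution, $(G_n)_{n\notin\mathcal U}$ has an $L\times L$ minor that is a nonzero polynomial. For large $q$ we can therefore fix the coefficients so that

$$\operatorname{rank}(G_n)_{n\notin\mathcal U}=L\quad\text{for all blind }\mathcal U.\tag{9}$$

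**Storage.** Independently for each closed $\mathcal F$ and each $v\in\mathbb F_q^K$, draw a uniform solution of

$$\sum_{n\notin\mathcal F}G_nx_n^{\mathcal F,v}=\sum_kv_kW_k.\tag{10}$$

By (9), if $\mathcal U\supseteq\mathcal F$ is blind, then $(x_n^{\mathcal F,v})_{n\in\mathcal U\setminus\mathcal F}$ is uniform and independent of the messages.

Each $n\notin\mathcal F$ stores an independent uniform shift $\sigma_n^{\mathcal F}\in\mathbb F_q^K$. Let $\sigma^{\mathcal F}_{\mathcal P}$ be the sum of these shifts over the component $\mathcal P$ of $n$. Database $n$ also stores a table that has $x_n^{\mathcal F,v}$ in row $v+\sigma_{\mathcal P}^{\mathcal F}$.

**Retrieval.** The user draws vectors $v^{\mathcal F}$ uniformly, subject to their sum being the $\theta$th unit vector. For each $\mathcal F$ and each component $\mathcal P$ outside $\mathcal F$, the user splits $v^{\mathcal F}$ into fresh uniform additive shares $v_n^{\mathcal F}$, $n\in\mathcal P$, and sends them to their databases.

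The members of $\mathcal P$ circulate $y_n^{\mathcal F}=v_n^{\mathcal F}+\sigma_n^{\mathcal F}$, and each reads row $\sum_{n\in\mathcal P}y_n^{\mathcal F}$ of its table. This takes a number of symbols independent of $L$, so it fits within $(c-c')L$ for large $\tau$.

The databases then run the network code on the inputs $x_n=\sum_{\mathcal F\not\ni n}x_n^{\mathcal F,v^{\mathcal F}}$. To each symbol of this code sent to a neighbor, the sender adds a fresh uniform pad supplied in its query. The user cancels the pads by linearity and obtains $W_\theta$ by (10).

**Security and privacy.** Fix a set $\mathcal U$. Each padded symbol entering $\mathcal U$ carries a fresh pad unknown to $\mathcal U$. These symbols are therefore uniform and independent of the messages, the storage, all shares, and the pads of $\mathcal U$. Symbols sent within $\mathcal U$ are computable from the rest of its view.

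It suffices to consider, for each $\mathcal F$, the collection $V^{\mathcal F}$ of the tables, shifts and shares of $\mathcal U$ with superscript $\mathcal F$, together with all $y_n^{\mathcal F}$. Given the messages and all $v^{\mathcal F}$, these collections are independent. The law of $V^{\mathcal F}$ depends only on $(W_{1:K},v^{\mathcal F})$.

If $\mathcal U$ is a link, then every $\mathcal U\cup\mathcal F$ is blind. All its tables are uniform whatever the messages and shifts are, which gives (2).

If $|\mathcal U|\le T$, let $\mathcal F_0$ be the union of the components contained in $\mathcal U$. This set is closed, and the tables in $V^{\mathcal F_0}$ are uniform whatever the messages and shifts are. Every component outside $\mathcal F_0$ has a member outside $\mathcal U$. Hence the shares in $V^{\mathcal F_0}$ are independent and uniform, and each $y_n^{\mathcal F_0}$ with $n\notin\mathcal U$ is masked by its own shift. The law of $V^{\mathcal F_0}$ is thus fixed. The remaining $v^{\mathcal F}$ are independent and uniform for every $\theta$, which gives (3).

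**Cyclic addressing.** The next two schemes use a smaller form of this lookup. Index the messages by $\mathbb Z_K$. Each member of a component $\mathcal P$ stores a uniform $\sigma_n\in\mathbb Z_K$ and keeps its data for index $k$ in row $k+\sum_{m\in\mathcal P}\sigma_m$. The user sends additive shares $v_n$ of $\theta$, and the members circulate $v_n+\sigma_n$ to find the row for $\theta$. By the argument above, a proper subset of $\mathcal P$ learns nothing about $\theta$, provided that its tables are independent of the shifts given the messages.

### B. Scheme for Theorem 2

If $\rho>0$, Theorem 1 gives rate $\rho$: take $d=p/\rho$ on $\mathcal J$ for an optimal $p$, and $d=0$ on $\mathcal I$.

We now achieve the second term of (7). Label $\mathcal I=\{1,\dots,s\}$, and first let $s\ge2$. We superimpose $s+1$ optimal PIR schemes on the same downloaded symbols. One runs on all of $\mathcal I$, and each of the others omits one database.

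Choose $\delta$ so that $\ell_0=\delta/\phi_s$ and $\ell_1=\delta/\phi_{s-1}=\beta\ell_0$ are multiples of $s^K$ and $(s-1)^K$, respectively. The following lemma is proved in Section VII.

**Lemma 1.** *There are jointly distributed random matrices $G_n\in\mathbb F_q^{\ell_0\times\delta}$ and $Q^m_{n,j}$, for $n\in\mathcal I$, $m\in\{0,\dots,s\}\setminus\{n\}$ and $j\in\mathbb Z_K$, with the following properties.*

*(a) If $\bar G_n$ denotes the last $\ell_1$ rows of $G_n$, then*

$$\sum_nG_nQ^0_{n,j}=\mathbb 1\{j=0\}I_{\ell_0},\qquad\sum_{n\ne m}\bar G_nQ^m_{n,j}=\mathbb 1\{j=0\}I_{\ell_1}\quad(m\ge1).$$

*(b) As $q\to\infty$, the law of $Q_n=(Q^m_{n,j})_{m,j}$ is within total variation $o(1)$ of a law $\mu_n$ that is invariant under cyclic shifts of $j$.*

**Storage.** Let $h=\ell_0-\ell_1$ and $u=h/(1-\rho)$. Take a rational optimal $p$, and scale $\delta$ so that all $p_nu$ are integers. Partition $u$ coordinates by assigning $p_nu$ of them to each $n\in\mathcal J$. Every link in $\mathcal J$ then holds at most $h$ coordinates. Let $(\Gamma_1\ \Gamma_2)$ be an invertible $u\times u$ Vandermonde matrix in which $\Gamma_1$ has $h$ columns, so that any $h$ rows of $\Gamma_1$ are independent.

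Split $W_k$ into $W_k'\in\mathbb F_q^{\ell_0}$ and $W_k''\in\mathbb F_q^{u-h}$. Draw independent uniform masks $E_k\in\mathbb F_q^h$ and keys $Z_k^1,\dots,Z_k^s\in\mathbb F_q^{\ell_1}$. Set

$$Z_k^0=W_k'+\Big(E_k,\ -\sum_{m\ge1}Z_k^m\Big),\qquad x_k=\Gamma_1E_k+\Gamma_2W_k''.$$

An isolated database $n$ stores all $Z_k^m$ with $m\ne n$. A database in $\mathcal J$ stores its coordinates of $x_k$ and the keys $Z_k^1,\dots,Z_k^s$ under cyclic addressing.

**Retrieval.** The user samples the matrices of Lemma 1. An isolated database $n$ receives $(Q^m_{n,k-\theta})_{m,k}$ and returns $A_n=\sum_{m\ne n}\sum_kQ^m_{n,k-\theta}Z_k^m$. By Lemma 1(a),

$$\sum_nG_nA_n=W_\theta'+(E_\theta+\zeta,\ 0),\qquad\zeta=\sum_{m\ge1}\sum_j\Omega_j^mZ^m_{\theta+j},$$

where $\Omega_j^m$ consists of the first $h$ rows of $\sum_{n\ne m}G_nQ^m_{n,j}$.

The user sends $\Omega$ to the databases in $\mathcal J$. They compute $\zeta$ by counting rows from the row for $\theta$, and return their coordinates of $x_\theta+\Gamma_1\zeta$. This gives the user $E_\theta+\zeta$ and $W_\theta''$, and hence $W_\theta$.

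**Making privacy exact.** Let $\nu_n$ be the law of $Q_n$. Multiply the probability of each outcome by $\prod_n\min\{1,\mu_n(Q_n)/\nu_n(Q_n)\}$. The resulting measure has mass $1-\gamma$, with $\gamma=o(1)$, and has marginals $\nu_n'\le\mu_n$.

For each $n\in\mathcal I$, add an exceptional case of mass $\gamma$, in which:

- $Q_n$ is drawn from $(\mu_n-\nu_n')/\gamma$ and used as usual;
- all other isolated databases are asked for every $Z_k^0$;
- the databases in $\mathcal J$ use $\Omega=0$, and one of them also returns $\sum_{m\ge1}Z_\theta^m$.

The user then decodes without database $n$. Finally, divide all masses by $1+(s-1)\gamma$. Each isolated database now receives either a sample from $\mu_n$ or the exceptional request, with probabilities that do not depend on $\theta$.

**Security, privacy and rate.** At an isolated database $n$, the pair $(E_k,Z_k^n)$ masks $W_k'$. The tables of a link in $\mathcal J$ are uniform and independent of the messages and shifts, because $E_k$ masks its coordinates of $x_k$. This proves (2). It also proves (3) for the databases in $\mathcal J$, since their components have at least two members, and $\Omega$ and the exceptional request are independent of $\theta$.

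Taking $\delta$ large makes the link rates arbitrarily small. As $q\to\infty$, the exceptional download vanishes in expectation, and the rate tends to

$$\frac{\ell_0+u-h}{s\delta+u}=\frac{1-\rho\beta}{1-\beta+(1-\rho)s\phi_s}.$$

For $s=1$, take $\ell_1=0$ and $\zeta=0$, and let the isolated database return all $Z_k^0$. The same calculation applies with $\delta=K\ell_0$.

### C. Scheme for Theorem 3

For $T\le X$, Theorem 1 gives (8). Let $X<T<N$, and put $g=N-X$ and $t=T-X$.

Take a $g\times N$ matrix $\mathbf H$ in which any $g$ columns are independent. To *share* a matrix $z$ with $g$ rows, draw a uniform solution of $\mathbf Ha=z$ and give row $n$ of $a$ to database $n$. Any $X$ rows are uniform. For $|\mathcal T|=T$, the law of the rows in $\mathcal T$ depends only on $\Lambda_{\mathcal T}z$, where the $t$ rows of $\Lambda_{\mathcal T}$ span the left kernel of the columns of $\mathbf H$ outside $\mathcal T$.

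Let $e_i=(g-t)^{i-1}t^{K-i}$, so that $(g-t)e_i=te_{i+1}$. For $1\le i<K$, choose linear maps $\Phi_i:\mathbb F_q^{g\times e_i}\to\mathbb F_q^{g\times e_{i+1}}$ such that

$$z\mapsto(\Lambda_{\mathcal T}z,\ \Lambda_{\mathcal T}\Phi_iz)\quad\text{is bijective for all }|\mathcal T|=T.\tag{11}$$

For a single $\mathcal T$ this is possible, since the first map has a kernel of dimension $te_{i+1}$. Each condition is thus the nonvanishing of a nonzero polynomial, and all can be met for large $q$.

For each $\theta$, the encoder prepares a table entry with fresh randomness. Let messages have length $g^K$, and draw uniform invertible matrices $U_1,\dots,U_K$. For $k\in\mathcal S\subseteq[K]$, define $w_{k,\mathcal S}\in\mathbb F_q^{g\times e_{|\mathcal S|}}$ as follows.

- The matrices $w_{\theta,\mathcal S}$ partition the $g^K$ symbols of $U_\theta W_\theta$.
- For $k\ne\theta$ and $\theta\notin\mathcal S$, the matrices $w_{k,\mathcal S}$ take distinct symbols of $U_kW_k$, using $tg^{K-1}$ in all. Set $w_{k,\mathcal S\cup\{\theta\}}=\Phi_{|\mathcal S|}w_{k,\mathcal S}$.

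The entry consists of sharings of all $z_{\mathcal S}=\sum_{k\in\mathcal S}w_{k,\mathcal S}$, and an additive sharing of $U_\theta$ among all $N$ databases. The $K$ entries are stored under cyclic addressing, and the selected entry is downloaded. Every link sees uniform tables, so (2) holds.

The user recovers $U_\theta$, $w_{\theta,\{\theta\}}=z_{\{\theta\}}$, and $w_{\theta,\mathcal S\cup\{\theta\}}=z_{\mathcal S\cup\{\theta\}}-\Phi_{|\mathcal S|}z_{\mathcal S}$. These determine $W_\theta$.

For every $k$, the tuple $(\Lambda_{\mathcal T}w_{k,\mathcal S})_{\mathcal S\ni k}$ is a uniform full-rank $tg^{K-1}\times g^K$ matrix applied to $W_k$. This is immediate for $k=\theta$ and follows from (11) otherwise. These matrices are independent over $k$. Given the messages, the $K$ entries seen by $\mathcal T$ are therefore independent and identically distributed. Its tables are then independent of the shifts, and (3) follows.

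Apply the same $U_k$ to many message blocks, with fresh sharings. The costs of addressing and of sending $U_\theta$ vanish. The rate tends to $g^K/\big(N\sum_i\binom Kie_i\big)$, which equals (8).

## V. Examples

### A. Example 1

Let $N=3$ and $T=1$. With singleton links only, the capacity is $\frac23C_{PIR}(2,K)\le\frac49$ [4, Thm. 4]. Now add the links $\{1,2\}$ and $\{2,3\}$. In the silent model, the rate falls to at most $\frac1{2K}$ [5, Thm. 2]. Theorem 2 gives $C_K^0=\frac12$, so the added links strictly increase the capacity.

To achieve this rate, database 1 stores pads $E_k$ and database 3 stores $W_k+E_k$, under cyclic addressing. Each returns one row.

Database 2 lies in every link, stores only its shift, and sends nothing to the user. Yet removing it leaves two isolated databases, with capacity $\frac1{2K}$ [4, Thm. 2].

### B. Example 2

The third example of [5] has $N=6$, $K=3$ and $T=2$. Its neighbor graph is connected, its links have at most three members, and two of them are $\{1,4,5\}$ and $\{2,3,6\}$. Grouping achieves $\frac9{38}$, and [5, Thm. 2] applied to these two links shows that this is the silent capacity.

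In (5) with $c=0$, the choice $d_n=\frac13$ is feasible, and the same two links force $D\ge2$. Hence $C_K^0=\frac12$ for every $K$.

### C. Example 3

Let $T=1$. Take five databases joined in a cycle by links of size two, and two isolated databases. Then $\rho=\frac35$.

For $K=2$, we have $\beta=\frac38$ and $C_2^0=\frac{31}{49}>\frac35$, so the isolated databases help. For $K\ge3$, we have $C_{PIR}(2,K)\le\frac47<\rho$. The capacity is then $\frac35$, and both can be dropped.

## VI. Conclusions

We let the retrieval protocol use the links of A-XSTPIR, and found the asymptotic capacity for every communication matrix. At vanishing link rates, we found the exact capacity for $T=1$ when some link has two or more members, and for symmetric matrices with $X\ge2$ and $T<N$. The links help by addressing secretly shifted storage, and this benefit can outweigh the security constraints they impose. We leave open the exact capacity at finite $K$ for general matrices with $T\ge2$, and the least storage needed for many retrievals.

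## VII. Proofs

We prove the converses of Theorems 1–3, Remark 4, and Lemma 1. Let $Y_{\mathcal U}$ be the symbols entering $\mathcal U$ from other databases. Then $H(Y_{\mathcal U})\le c(\mathcal U)L$, and $A_{\mathcal U}$ is a function of $(S_{\mathcal U},Q_{\mathcal U},Y_{\mathcal U})$. We omit the superscript $[k]$ when it is clear.

**Lemma 2.** *Let $\mathcal K\subseteq[K]$.*

*(a) If $|\mathcal T|\le T$, then $H(A_{\mathcal T}\mid Q_{\mathcal T},W_{\mathcal K})$ does not depend on $k$, and it exceeds $H(A_{\mathcal T}\mid\mathcal Q,W_{\mathcal K})$ by at most $c(\mathcal T)L$.*

*(b) If $\mathcal F$ is closed and $\mathcal X$ is a link, then $H(A_{\mathcal F}\mid\mathcal Q,S_{\mathcal X},W_{\mathcal K})$ does not depend on $k$.*

**Proof.** The first claim of (a) follows from (3). Since $\mathcal Q$ is independent of the messages and the storage, the difference is
$$I(A_{\mathcal T};\mathcal Q\mid Q_{\mathcal T},W_{\mathcal K})\le I(S_{\mathcal T},Y_{\mathcal T};\mathcal Q\mid Q_{\mathcal T},W_{\mathcal K})\le H(Y_{\mathcal T}).$$

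In (b), $A_{\mathcal F}$ is a function of $(S_{\mathcal F},Q_{\mathcal F})$, so $\mathcal Q$ may be replaced by $Q_{\mathcal F}$. This query is independent of the messages and the storage, and its law does not depend on $k$. ∎

**Proof of Theorem 1.** Achievability is in Section IV-A. For the converse, we show that every blind $\mathcal U$ satisfies

$$d(\bar{\mathcal U})+c(\mathcal U)\ge1-D/K.\tag{12}$$

If $|\mathcal U|\le T$, then (4) and Lemma 2(a) give

$$L\le d(\bar{\mathcal U})L+I(W_k;A_{\mathcal U}\mid\mathcal Q)\le\big(d(\bar{\mathcal U})+c(\mathcal U)\big)L+I(W_k;A^{[1]}_{\mathcal U}\mid Q^{[1]}_{\mathcal U}).$$

The messages are independent, so the last terms sum over $k$ to at most $d(\mathcal U)L$. Averaging gives (12).

If $\mathcal U\subseteq\mathcal X\cup\mathcal F$, then $\mathcal U\setminus\mathcal F$ lies in $\mathcal X$ and receives nothing from $\mathcal F$. Its answers are functions of $(\mathcal Q,S_{\mathcal X},Y_{\mathcal U})$. By (2), (4) and Lemma 2(b),

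$$\begin{aligned}L&=I(W_k;A_{\mathcal F},A_{\bar{\mathcal U}},Y_{\mathcal U}\mid\mathcal Q,S_{\mathcal X})\\&\le\big(d(\bar{\mathcal U})+c(\mathcal U)\big)L+I(W_k;A_{\mathcal F}^{[1]}\mid\mathcal Q^{[1]},S_{\mathcal X}).\end{aligned}$$

The last terms sum to at most $d(\mathcal F)L$, which again gives (12). They vanish when $\mathcal F=\emptyset$. The constraints for subsets of links therefore hold without the term $D/K$, which proves the equality claim.

If $[N]$ is blind, (12) gives $D\ge K$. Otherwise, adding $D/K$ to every $d_n$ gives a feasible point of (5), so $D^*(c)\le(1+N/K)D$. The claims for $C_K^0$ follow because $D^*(c)\to D^*(0)$ as $c\to0$. ∎

In the next three proofs, the whole link transcript $Y$ has at most $\epsilon L$ symbols, and $\epsilon\to0$ at the end.

**Proof of Theorem 2.** For $s=0$, the blind sets are the subsets of links, and Theorem 1 gives $C_K^0=\rho$. Let $s\ge1$. Achievability is in Section IV-B.

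Fix a link $\mathcal X$. Put $\mathcal I'=\mathcal I\setminus\mathcal X$, $r=|\mathcal I'|$, $a=d(\mathcal J\setminus\mathcal X)$, and
$$b_j=H(A_{\mathcal I'}^{[j]}\mid\mathcal Q^{[j]},S_{\mathcal X},W_{1:j-1}).$$
Under this conditioning, $W_j$ is uniform and is determined by $(A_{\mathcal I'},A_{\mathcal J\setminus\mathcal X},Y)$. Hence

$$b_j\ge(1-a-\epsilon)L+H(A^{[j]}_{\mathcal I'}\mid\mathcal Q^{[j]},S_{\mathcal X},W_{1:j}).$$

If $r=0$, this says $a\ge1-\epsilon$. If $r\ge1$, the last entropy is at least the average of the $r$ individual entropies. Isolated databases are closed sets, so for $j<K$ Lemma 2(b) bounds this average below by $b_{j+1}/r$. Iterating gives

$$d(\mathcal I')\ge r\phi_r(1-a-\epsilon).\tag{13}$$

Write $w=d(\mathcal J)$, $\psi=s\phi_s$ and $f=d(\mathcal I)/\psi$, so that $D=w+\psi f$. Some link in $\mathcal J$ has $a\le\rho w$. Applying (13) to this link, and averaging (13) over the isolated singleton links, gives respectively

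$$f+\rho w\ge1-\epsilon,\qquad\beta f+w\ge1-\epsilon.$$

For $s=1$, the second inequality is the case $r=0$.

If $\rho\psi\ge1$, the first inequality gives $\rho D\ge1-\epsilon$. Otherwise, add the two with the nonnegative weights $\psi-\beta$ and $1-\rho\psi$. This gives
$$(1-\rho\beta)D\ge(1-\epsilon)\big(1-\beta+(1-\rho)\psi\big),$$
which proves (7). ∎

**Proof of Theorem 3.** By Theorem 1 and Section IV-C, only the converse for $X<T$ remains. Let $h_j^k(i)$ be the average of $H(A^{[k]}_{\mathcal U}\mid\mathcal Q^{[k]},W_{1:j})$ over all $i$-sets $\mathcal U$. It is nondecreasing in $i$, and concave by submodularity.

Put $\xi=h_0^1(X)$. By (2), every link satisfies
$$I(W_{1:K};A_{\mathcal X}\mid\mathcal Q)\le I(W_{1:K};S_{\mathcal X},Y\mid\mathcal Q)\le\epsilon L.$$
Together with Lemma 2(a), this gives $h_j^k(X)\ge\xi-2\epsilon L$ for all $j,k$. For $j<K$, we use (4), Lemma 2(a) and concavity to get

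$$\begin{aligned}h^j_{j-1}(N)&=L+h_j^j(N)\ge(1-\epsilon)L+h_j^{j+1}(T)\\&\ge(1-\epsilon)L+(1-\alpha)h_j^{j+1}(X)+\alpha h_j^{j+1}(N).\end{aligned}$$

Thus $y_j=h^j_{j-1}(N)-\xi$ satisfies $y_j\ge(1-3\epsilon)L+\alpha y_{j+1}$. Also, $y_K=L+h_K^K(N)-\xi\ge(1-2\epsilon)L$. Concavity gives $\xi\ge\frac XNh_0^1(N)$, so

$$\Big(1-\frac XN\Big)DL\ge y_1\ge(1-3\epsilon)(1+\alpha+\dots+\alpha^{K-1})L.\qquad∎$$

**Proof of Remark 4.** Under the stronger requirement, Lemma 2(a) remains true with $S_{\mathcal X}$ in the conditioning. For a link $\mathcal X$ and a $T$-set $\mathcal T$, we obtain

$$L\le\big(d(\overline{\mathcal X\cup\mathcal T})+2\epsilon\big)L+I(W_k;A^{[1]}_{\mathcal T}\mid Q^{[1]}_{\mathcal T},S_{\mathcal X}).$$

Average over $k$ and over the unions $\mathcal X\cup\mathcal T$ of size $\min(N,X+T)$. This bounds the zero-rate capacity by (1) plus $1/K$. The silent scheme of [4] meets the stronger requirement and achieves (1). ∎

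**Proof of Lemma 1.** All dimensions are fixed while $q\to\infty$. "Nearly" means up to total variation $o(1)$. We repeatedly use the fact that a nonzero polynomial of bounded degree vanishes on an $O(1/q)$ fraction of its inputs.

*Step 1: The base scheme.* Consider the scheme of [2] for $r$ databases, desired index $0$, message length $\ell$ divisible by $r^K$, and answer length $\delta=\phi_r\ell$. Per block of $r^K$ symbols, each database returns $(r-1)^{i-1}$ sums for each set of $i$ messages. For $r=1$, it returns everything. The query matrices $B_{n,j}$ and the decoder $G^*=(G_n^*)_n$ have three properties.

1. $\sum_nG_n^*B_{n,j}=\mathbb 1\{j=0\}I_\ell$.
2. Each $B_{n,j}$ has rank $\ell/r$. For fixed $n$, every permutation of their $K$ column spaces is induced by a permutation of coordinates.
3. The projection $\pi_n$ onto the $n$th block $\mathbb F_q^\delta$ is injective on $\ker G^*$.

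The third holds because a kernel vector is determined by the values of the undesired sums, and each such sum occurs at every database.

Call an $\ell\times r\delta$ matrix *good* if it has full row rank and every $\pi_n$ is injective on its kernel. A uniform matrix is good with probability $1-o(1)$.

Every good matrix equals $U^{-1}G^*P^{-1}$ for some invertible $U$ and invertible block-diagonal $P=\operatorname{diag}(P_n)$. Indeed, an isomorphism between the two kernels induces an isomorphism between their projections in each block. Extend these to matrices $P_n$. Equality of kernels then determines $U$.

*Step 2: The construction.* Draw $G=(G_1,\dots,G_s)$ uniformly, conditioned on $G^0=G$ and all $G^m=(\bar G_n)_{n\ne m}$ being good. For $m=0$, use the base scheme with $(r,\ell)=(s,\ell_0)$. For $m\ge1$, use it with $(r,\ell)=(s-1,\ell_1)$ on $\mathcal I\setminus\{m\}$.

Independently over $m$, draw $(U_0^m,P^m)$ uniformly among the pairs with $G^m=(U_0^m)^{-1}G^*(P^m)^{-1}$. For $j\ne0$, draw independent uniform invertible matrices $U_j^m$. Set

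$$Q_{n,j}^m=P_n^mB_{n,j}U_j^m.$$

Property 1 gives (a).

Fix $n$. Let $\mu_n$ be the law of $Q_n$ when all $P_n^m$ and $U_j^m$ are instead independent uniform invertible matrices. By property 2, $\mu_n$ is invariant under cyclic shifts of $j$.

Let $R^m$ be the product of a fixed row basis of $B_{n,0}$ with $U_0^m$. The query $Q_n$ depends on $U_0^m$ only through $R^m$. To prove (b), it suffices to show that the matrices $P_n^m$ and $R^m$, for $m\ne n$, are nearly independent and uniform.

*Step 3: The matrices $P_n^m$.* Given $G$, they are independent. Each is uniform among the invertible matrices taking $\pi_n\ker G^*$ to $\pi_n\ker G^m$. It therefore suffices to show that the spaces $\pi_n\ker G^m$ are nearly independent and uniform.

Up to total variation $o(1)$, we can generate $\ker\bar G$ as the column space of a uniform $s\delta\times(s\delta-\ell_1)$ matrix $\Delta$ with row blocks $\Delta_1,\dots,\Delta_s$. We can then generate $\ker G$ as $\Delta\mathcal N_0$, where $\mathcal N_0$ is an independent uniform subspace of dimension $s\delta-\ell_0$. With $\mathcal N_m=\ker\Delta_m$ for $m\ge1$, we have
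$$\pi_n\ker G^m=\Delta_n\mathcal N_m.$$

The spaces $\mathcal N_m$, $m\ne n$, and the matrix $\Delta_n$ are mutually independent. The spaces are nearly uniform of fixed dimensions at most $\delta$. The map $\Delta_n$ is surjective with probability $1-o(1)$, since $s\delta-\ell_1\ge\delta$. A surjection takes independent uniform spanning vectors to independent uniform vectors, and the claim follows.

*Step 4: A rank condition.* Stack the $R^m$ with $m\ge1$, $m\ne n$, into an $\ell_1\times\ell_1$ matrix $\bar R$. We show that $\bar R$ is invertible with probability $1-o(1)$.

Fix $m\ge1$, and put $\mathcal Z=\ker G^m$ and $J_i^m=P_i^m\operatorname{im}B_{i,0}$. Call a tuple $(J_i)_{i\ne m}$ of subspaces of dimension $\ell_1/(s-1)$ *regular* if $\bigoplus_iJ_i$ is a complement of $\mathcal Z$. By properties 1 and 2, $(J_i^m)_i$ is regular. Regularity is the nonvanishing of a determinant, so a $1-o(1)$ fraction of all tuples are regular.

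The block-diagonal automorphisms preserving $\mathcal Z$ act transitively on regular tuples. To see this, take regular tuples $J$ and $J'$. They identify $\mathcal Z$ with $\bigoplus_i\mathbb F_q^\delta/J_i$ and with $\bigoplus_i\mathbb F_q^\delta/J_i'$. Some automorphism of $\mathcal Z$ therefore takes $\mathcal Z\cap\pi_i^{-1}J_i$ to $\mathcal Z\cap\pi_i^{-1}J_i'$ for all $i$. It induces an automorphism of $\pi_i\mathcal Z$ taking $J_i\cap\pi_i\mathcal Z$ to $J_i'\cap\pi_i\mathcal Z$. Since $\mathbb F_q^\delta=\pi_i\mathcal Z+J_i=\pi_i\mathcal Z+J_i'$, this extends to an automorphism of $\mathbb F_q^\delta$ taking $J_i$ to $J_i'$.

Given $G$, the tuples $(J_i^m)_i$ are thus independent over $m$, and each is uniform on the regular tuples. Hence $G$ and all the $J_i^m$ are nearly independent and uniform. By property 1,

$$\mathbb F_q^{\ell_1}=\bigoplus_{i\ne m}\bar G_iJ_i^m,\qquad\ker R^m=\bigoplus_{i\ne m,n}\bar G_iJ_i^m.$$

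Choose bases of the $J_i^m$, and write each decomposition on the left as a square matrix. The kernels intersect trivially exactly when the $n$th block rows of the adjugates stack to a matrix with nonzero determinant. This determinant is a polynomial in $G$ and the bases.

The polynomial is nonzero. Take $\bar G_iJ_i^m=H_i$ for all $m$, where $H_1,\dots,H_s$ are the $s-1$ coordinate blocks of $\mathbb F_q^{\ell_1}$ and their diagonal. Any $s-1$ of these form a direct sum, and $\bigcap_{m\ne n}\bigoplus_{i\ne m,n}H_i=0$. This proves the claim.

*Step 5: The matrices $R^m$.* Call $(R^0,\bar R)$ *generic* if $\bar R$ is invertible and the first $\ell_0-\ell_1$ columns of $R^0$ have full row rank. Termwise comparison of $\phi_s$ and $\phi_{s-1}$ gives $\beta\le(s-1)/s$, so $\ell_0/s\le\ell_0-\ell_1$. Generic pairs therefore form a $1-o(1)$ fraction of all pairs. Our pair is generic with probability $1-o(1)$, by Step 4 and because $U_0^0$ is nearly uniform.

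Let $\Theta$ be an invertible block upper triangular matrix whose lower diagonal block $\bar\Theta$ has size $\ell_1$. The substitution $G\mapsto\Theta G$ preserves the law of the construction, leaves every $P^m$ unchanged, and sends
$$(R^0,\bar R)\mapsto(R^0\Theta^{-1},\ \bar R\bar\Theta^{-1}).$$
This action is transitive on generic pairs. Conditioned on genericity and on all $P_n^m$, the pair is therefore uniform among generic pairs. Together with Step 3, this proves (b). ∎
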